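\documentclass[12pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\NN}{\mathbb N}
\newcommand{\TT}{\mathbb T}
\newcommand{\cT}{\mathcal T}
\newcommand{\nn}[1]{\|#1\|_{(n)}}
\newcommand{\qede}{\hspace*{\fill}$\Diamond$}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{\sffamily Smoothness thresholds for the existence of\\ Burg entropy estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
On a torus of dimension $d\ge3$, the Burg entropy need not attain its optimum under finitely many trigonometric moment constraints. We ask whether this failure disappears as more moments of a fixed positive density are prescribed. For frequencies in growing Euclidean balls we find two sharp H\"older exponents. Above $(d-1)/2$, all but finitely many of the problems are attained. Above $d(d-1)/(2d+2)$, they are attained along a set of radii of density one. At the latter exponent there is a positive density for which only finitely many are attained.
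\end{abstract}

\section{Introduction}

An integer $d\ge3$ is fixed in all that follows, and
\[
\sigma:=\frac{d-1}{2},\qquad \tau:=\frac{d(d-1)}{2(d+1)}.
\]
The torus $\TT^d:=\RR^d/2\pi\ZZ^d$ is identified with $[-\pi,\pi[^d$ and carries Lebesgue measure. Functions are real-valued, and the \emph{spectrum} of a function is the support of its Fourier transform. We write $\cT_r$ for the trigonometric polynomials with spectrum in the Euclidean ball $|k|\le r$, and $S_r$ for the orthogonal projection onto $\cT_r$. The distance in $L^a$ from $F$ to $\cT_r$ is $E_r(F)_a$, and $E_r(F):=E_r(F)_\infty$. The H\"older spaces are denoted by $C^t$.

Let $\phi(t):=-\log t$ for $t>0$ and $\phi(t):=+\infty$ otherwise, so that $I_\phi(x):=\int\phi(x(s))\,{\rm d}s$ is the \emph{Burg entropy}. For a continuous function $w>0$ on $\TT^d$ and $n\in\NN$, consider
\[
(P_n)\qquad\qquad \inf\big\{I_\phi(x)\mid x\in L^1(\TT^d),\ S_nx=S_nw\big\}.
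\]
When $(P_n)$ is attained, its solution $x_n$ is the $n$th \emph{Burg estimate} of $w$.

Borwein and Yao \cite{BY} show that strongly rotund entropies yield estimates that exist and converge in $L^1$. They contrast this with an example of Borwein and Lewis \cite{BL93}, essentially $(P_1)$ on $\TT^3$, where attainment fails beyond a parameter value given by Watson's integral. Nothing of the kind happens in dimensions one and two \cite{LM}. When it does happen, the relaxed problem over measures has a solution with a nonzero singular part \cite[Theorem~2.1]{RKL}. Read together, the two parts of \cite{BY} suggest a question:
\begin{quote}
For a fixed continuous $w>0$, does the Burg estimate exist once enough moments are known?
\end{quote}

Weak convergence of entropy estimates is studied in \cite{Lew,BL91a}. Uniform convergence for the Boltzmann--Shannon entropy is obtained in \cite{BL91b,BS} by comparing integral and uniform norms of polynomials. Transferred to $(P_n)$, that method asks for $E_n(1/w)=o(n^{-d/2})$. The closest work known to us is by Bal, Ma, Zhang and Zhang \cite{BMZZ}, who use cubes of frequencies. They obtain existence and stability for positive densities with at least $d+5$ derivatives. They also find nearby moment arrays for which the Burg closure is undefined \cite[Proposition~6.16]{BMZZ}; these arrays change with the truncation level.

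We answer the question as follows.
\begin{enumerate}
\item If $E_n(w)=o(n^{-\sigma})$, then $(P_n)$ is attained for all large $n$, and $x_n\to w$ uniformly.
\item For some $w>0$ with $E_n(w)=O(n^{-\sigma})$, infinitely many $(P_n)$ are unattained.
\item If $E_n(w)=o(n^{-\tau}/\log n)$, then the conclusions of (i) hold along a set of integers of density one.
\item For some $w>0$ with $E_n(w)=O(n^{-\tau})$, all but finitely many $(P_n)$ are unattained.
\end{enumerate}
The exponent $\sigma$ is the classical one for uniform convergence of spherical partial sums \cite{AIN}. Divergence of these sums does not by itself give nonattainment, since it also occurs in dimension two. The additional ingredient is a nonlinear limit problem on $\RR^d$, in which a strong enough spherical wave creates a point mass.

\subsection{Organization of the paper}
Section~\ref{s:pre} records the tools that we quote. Section~\ref{s:att} relates $(P_n)$ to the partial sums of $w$ and proves (i) and (iii) (Theorems~\ref{t:all} and~\ref{t:most}). Section~\ref{s:non} solves the limit problem (Theorem~\ref{t:profile}) and derives a criterion for nonattainment. Section~\ref{s:ex} contains the examples for (ii) and (iv) (Theorems~\ref{t:lac} and~\ref{t:never}).

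\section{Preliminary results}\label{s:pre}

We take $n\ge16$, and sums over $L$ run over $L=1,2,4,\dots$. The number $\tau$ is not an integer, and
\begin{equation}\label{e:num}
\sigma>\tau\ge\max\Big\{\frac d4,\frac{3\sigma}4\Big\},\qquad
\sigma-\tau=\frac12-\frac1{d+1},\qquad
n^{-\frac1{d+1}}\sum_{L\le n^{3/4}}L^{1-\tau}\longrightarrow0 .
\end{equation}
Indeed, the last expression is $O(n^{-1/16})$ if $d=3$, and $\tau>1$ if $d\ge4$. Fix an even $\chi\in C_c^\infty(\left]-1,1\right[)$ with $\chi\ge0$ and $\chi=1$ on $[-\frac12,\frac12]$. Let $U_r$ be the Fourier multiplier with symbol $\chi(|k|/r)$.

\begin{fact}[Bernstein, Jackson, Nikol'skii]\label{f:app}
\emph{(See \cite{Nik}.)} Let $r\ge1$, $M\in\NN$ and $1\le a\le b\le\infty$.
\begin{enumerate}
\item $\|\partial^\alpha p\|_b\le C_\alpha r^{|\alpha|+d/a-d/b}\|p\|_a$ for $p\in\cT_r$, and for functions $p$ on $\RR^d$ with spectrum in $|\xi|\le r$.
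\item $\|F-U_rF\|_a\le CE_{r/2}(F)_a$ and $E_r(F)_a\le C_Mr^{-M}\|F\|_{W^{M,a}}$.
\item $\|F\|_{C^\tau}$ is equivalent to $\|F\|_\infty+\sup_{r\ge1}r^\tau E_r(F)$.
\end{enumerate}
\end{fact}

\begin{fact}[Sogge]\label{f:sogge}
\emph{(See \cite{So88}; the exponent $4$ is admissible because $d\ge3$.)} If $F$ is a function on $\TT^d$ with spectrum in $r\le|k|\le r+1$, then $\|F\|_4\le C(1+r)^{(d-2)/4}\|F\|_2$.
\end{fact}

Our estimates are made in the norm
\[
\nn F:=n^{d/4}\|F\|_4+\|F\|_\infty .
\]
On $\cT_{2n}$ the first term controls the second, by Fact~\ref{f:app}(i). Splitting into unit shells and using Fact~\ref{f:sogge} and the Cauchy--Schwarz inequality, we get, for real $\lambda\ge1$,
\begin{equation}\label{e:shell}
\nn F\le Cn^\sigma\lambda^{1/2}\|F\|_2\quad\text{if $F\in\cT_{2n}$ has spectrum in }\big||k|-n\big|\le\lambda .
\end{equation}

For $z\in\RR^d$, let $j(z)$ be the mean of $e^{i\xi\cdot z}$ over the sphere $|\xi|=1$, and let $D(z):=(2\pi)^{-d}\int_{|\xi|\le1}e^{i\xi\cdot z}{\rm d}\xi$. On $\TT^d$ we put $j_n(s):=j(ns)$, $s\in[-\pi,\pi[^d$.

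\begin{fact}\label{f:bessel}
\emph{(See \cite[Chapter~VIII]{St}.)} We have $|\partial^\alpha j(z)|\le C_\alpha(1+|z|)^{-\sigma}$, $j\in L^4\setminus L^2$, and $|D(z)|\le C(1+|z|)^{-\sigma-1}$. For $|z|\ge1$, $j(z)=\operatorname{Re}\big(e^{i|z|}b(|z|)\big)$ with $|b^{(l)}(r)|\le C_lr^{-\sigma-l}$ for all $l\ge0$.
\end{fact}

In particular $\nn{j_n}\le C$. For $\beta\in C_c^\infty(\left]0,\infty\right[)$, polar coordinates give
\begin{equation}\label{e:polar}
\int\beta(r)j(rz)\,{\rm d}r=c_d\int\beta(|\xi|)|\xi|^{1-d}e^{i\xi\cdot z}\,{\rm d}\xi ,
\end{equation}
and this is a radial Schwartz function.

The next optimality condition is standard (compare \cite{BL93}), and its proof is short.

\begin{lemma}\label{l:opt}
The problem $(P_n)$ is attained if and only if there is $q\in\cT_n$ with $q\ge0$, $1/q\in L^1$ and $S_n(1/q)=S_nw$. Its unique solution is then $1/q$.
\end{lemma}
\begin{proof}
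``$\Rightarrow$'': The value is finite, so a solution $x$ is positive almost everywhere. If $h\in L^\infty$ and $S_n(xh)=0$, then $x(1+th)$ is feasible, and differentiation at $t=0$ gives $\int h=0$. Hence the functional $h\mapsto\int h$ equals $h\mapsto\int hxq$ for some $q\in\cT_n$. Thus $xq=1$.

``$\Leftarrow$'': For feasible $x$, integrate $-\log x\ge\log q-q(x-1/q)$. Equality holds only where $x=1/q$.
\end{proof}

\section{Properties of spherical sums and attainment}\label{s:att}

The first proof uses the localization argument of Fefferman and Stein \cite{Fe}; see also \cite{So87}. Averaging over the radius is familiar from strong summability \cite{KS}.

\begin{lemma}\label{l:sums}
Let $F\in L^\infty(\TT^d)$. Then
\begin{enumerate}
\item $\nn{S_nF}\le Cn^\sigma\|F\|_4$;
\item $N^{-1}\sum_{N\le n<2N}\nn{S_nF}\le CN^\tau(\log N)\|F\|_\infty$ for $N\ge16$.
\end{enumerate}
\end{lemma}
\begin{proof}
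Take a smooth $\psi$ with $\psi=0$ on $\left]-\infty,1\right]$ and $\psi=1$ on $\left[2,\infty\right[$, and set $\psi_L(k):=\psi((n-|k|)/L)$. Put $\mu_1:=1_{|k|\le n}-\psi_1$ and $\mu_L:=\psi_{L/2}-\psi_L$ for $2\le L\le n/4$. The symbol of $S_n$ is $\sum_{L\le n/4}\mu_L$ plus the last $\psi_L$. By Poisson summation, the kernel of that last term is bounded in $L^1$. It therefore contributes at most $Cn^{d/4}\|F\|_4$, which is acceptable in (i) and (ii).

Define $G=G_{n,L}$ by $\widehat G=\mu_L\widehat F$. The symbol $\mu_L$ is supported in $n-2L\le|k|\le n$, and its finite differences satisfy $|\delta^\alpha\mu_L|\le C_\alpha L^{-|\alpha|}$. The weight
\[
\omega(s):=\sum_{|\alpha|\le d}L^{2|\alpha|}\prod_{l=1}^d|e^{is_l}-1|^{2\alpha_l}
\]
is comparable to $(1+L|s|)^{2d}$, and $\int F^2\omega$ is a constant multiple of $\sum_{|\alpha|\le d}L^{2|\alpha|}\|\delta^\alpha\widehat F\|_{\ell^2}^2$. By the discrete Leibniz rule, $F\mapsto G$ is uniformly bounded on $L^2(\omega)$. By duality it is uniformly bounded on $L^2(\omega^{-1})$. Since it commutes with translations,
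\[
\Phi:=G^2*\omega^{-1}\le C\,F^2*\omega^{-1}\quad\text{everywhere}.
\]
Let $\kappa(s):=L^{-d}\sum_k\chi(|k|/L)e^{ik\cdot s}\in\cT_L$. Poisson summation gives $\kappa^2\le C\omega^{-1}$. Also $\kappa(0)\ge1/C$, so $\|\kappa\|_4^4\ge L^{-d}/C$ by Fact~\ref{f:app}(i). Apply \eqref{e:shell} to $\kappa(\cdot-s)G$, take fourth powers and integrate in $s$. This yields
\[
\|G\|_4^4\le Cn^{d-2}L^{2+d}\|\Phi\|_2^2 .
\]

(i): As $\|\omega^{-1}\|_1\le CL^{-d}$, we have $\|\Phi\|_2\le CL^{-d}\|F\|_4^2$. Thus $\nn G\le Cn^\sigma L^{(2-d)/4}\|F\|_4$, which can be summed over $L$.

(ii): Assume $\|F\|_\infty=1$. From $\|\Phi\|_2^2\le\|\Phi\|_1\|\Phi\|_\infty$ we get
\[
\|G\|_4^4\le Cn^{d-2}L^2\|G\|_2^2\min\big\{\|G\|_2^2,\,L^{-d}\big\}.
\]
Bound the minimum by the geometric mean with weights $\frac{d-3}{d+1}$ and $\frac4{d+1}$. Then
\[
\nn G\le Cn^\sigma\big(\|G\|_2^2/L\big)^{\sigma-\tau}.
\]
For fixed $L$, Parseval's identity gives $\sum_n\|G_{n,L}\|_2^2\le CL$. By Jensen's inequality, each $L$ contributes at most $CN^\tau$ to the mean in (ii). There are $O(\log N)$ values of $L$.
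\end{proof}

Set $u:=1/w$. Let $\Pi_n$ be the orthogonal projection onto $\cT_n$ in $L^2(w^2{\rm d}s)$, and let $\Pi_n^\perp:=\operatorname{Id}-\Pi_n$. We define
\begin{gather*}
r_n:=w-S_nw,\qquad g_n:=w^2(\Pi_nu-u),\\
\Gamma_n:=n^\sigma\sum_{L\le n^{3/4}}L^{1/2-\tau}\|S_nw-S_{n-L}w\|_2 .
\end{gather*}
Note that $S_ng_n=0$. For the rest of this section $w\in C^\tau$, and constants depend on $w$ only through an upper bound for $\|w\|_{C^\tau}+\|u\|_\infty$. Put $a_1:=U_1(u^2)-1$ and $a_L:=(U_L-U_{L/2})(u^2)$ for $L\ge2$. By Fact~\ref{f:app},
\begin{equation}\label{e:dy}
u^2=1+\sum_La_L,\qquad a_L\in\cT_L,\qquad \|a_L\|_\infty\le C\|w-1\|_{C^\tau}L^{-\tau}.
\end{equation}

\begin{lemma}\label{l:proj}
Let $F\in L^\infty(\TT^d)$. Then
\begin{enumerate}
\item $\nn{\Pi_n^\perp F}\le\|F\|_\infty+Cn^\sigma\|F\|_4$;
\item $\nn{\Pi_n^\perp F}\le Cn^\sigma\lambda^{1/2}\|F\|_2$ if $F$ is as in \eqref{e:shell}.
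\end{enumerate}
\end{lemma}
\begin{proof}
Let $h:=w^2\Pi_n^\perp F$. Then $S_nh=0$ and $\|h\|_2\le C\|F\|_2$. Applying $S_n$ to $\Pi_nF=F-u^2h$ gives $\Pi_nF=S_nF-\sum_LS_n(a_Lh)$. The spectrum of $S_n(a_Lh)$ lies in $n-L\le|k|\le n$. Hence, by \eqref{e:shell} and \eqref{e:dy},
\[
\nn{\Pi_nF-S_nF}\le Cn^\sigma\|F\|_2\sum_LL^{1/2-\tau}\le Cn^\sigma\|F\|_2 .
\]
Now estimate $F-S_nF$ by Lemma~\ref{l:sums}(i) in case (i), and by \eqref{e:shell} in case (ii).
\end{proof}

\begin{proposition}\label{p:lin}
For $n\ge C$ we have
\[
\nn{g_n-r_n}\le C\|w-1\|_{C^\tau}\,\Gamma_n+Cn^{-1/8}\big(1+\nn{r_n}\big).
\]
\end{proposition}
\begin{proof}
Let $\Lambda$ be the largest power of two not exceeding $n^{3/4}$. By \eqref{e:num}, $\Lambda^{-\tau}\le Cn^{-9\sigma/16}$, and so
\begin{equation}\label{e:Lam}
n^\sigma\Lambda^{-2\tau}+n^{\sigma-d/4}\Lambda^{-\tau}\le Cn^{-1/8}.
\end{equation}
Put $w_0:=U_\Lambda w$ and $w_1:=w-w_0$. Then $\|w_1\|_\infty\le C\Lambda^{-\tau}$, and $w_0\ge w/2$ for $n\ge C$. Fact~\ref{f:app} and the chain rule give $E_n(1/w_0)\le C_M(\Lambda/n)^M$ for every $M$. Therefore
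\[
u+u^2w_1=1/w_0-u^2w_1^2/w_0
\]
is within uniform distance $C\Lambda^{-2\tau}$ of $\cT_n$. Since $u^2g_n=-\Pi_n^\perp u$, Lemma~\ref{l:proj}(i) shows that
\[
\nn{u^2g_n-\Pi_n^\perp(u^2w_1)}\le Cn^{-1/8}.
\]
Write $w_1=r_n+p$, where $p:=S_nw-w_0\in\cT_n$. As $S_nr_n=0$, we have $\Pi_n^\perp(u^2r_n)=u^2r_n$. It remains to bound $\Pi_n^\perp(u^2p)$.

For $L\le\Lambda$ we have $a_LS_{n-L}p\in\cT_n$ and, because $2\Lambda\le n$, also $p-S_{n-L}p=S_nw-S_{n-L}w$. Thus
\[
\Pi_n^\perp(u^2p)=\sum_{L\le\Lambda}\Pi_n^\perp\big(a_L(S_nw-S_{n-L}w)\big)+\Pi_n^\perp\Big((w_1-r_n)\sum_{L>\Lambda}a_L\Big).
\]
By Lemma~\ref{l:proj}(ii), the first sum has norm at most $C\|w-1\|_{C^\tau}\Gamma_n$. By Lemma~\ref{l:proj}(i), the last term has norm at most $C\Lambda^{-\tau}\big(n^\sigma\Lambda^{-\tau}+n^{\sigma-d/4}\nn{r_n}\big)$. We conclude with \eqref{e:Lam}.
\end{proof}

The nonlinear part of the problem is carried by
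\[
R(y):=\frac{(y-1)^2}{y}=y-2+\frac1y,\qquad y>0 .
\]

\begin{proposition}\label{p:small}
If $\nn{g_n}\le1/C$, then $(P_n)$ is attained and $\|x_n-w\|_\infty\le C\nn{g_n}$.
\end{proposition}
\begin{proof}
Let $\delta:=\nn{g_n}$, and consider the ball of $v\in\cT_n$ with $n^{d/2}\|v\|_2\le\delta$. For such $v$, put $q:=\Pi_nu+v$ and $y:=wq=1+ug_n+wv$. By Fact~\ref{f:app}(i), $\nn{y-1}\le C\delta$. If $\delta$ is small, then $y\ge\frac12$ and
\[
n^{d/2}\|R(y)\|_2\le2\big(n^{d/4}\|y-1\|_4\big)^2\le C\delta^2 .
\]
So $v\mapsto\Pi_n(uR(y))$ maps the ball continuously into itself, and Brouwer's theorem gives a fixed point. There $S_n(w^2v)=S_n(wR(y))$. Since $1/q-w=wR(y)-g_n-w^2v$, we get $S_n(1/q)=S_nw$. By Lemma~\ref{l:opt}, $x_n=w/y$.
\end{proof}

\begin{theorem}[Eventual attainment]\label{t:all}
Let $w\in C^\tau$ be positive with $E_n(w)_4=o(n^{-\sigma})$. Then $(P_n)$ is attained for all large $n$, and $\|x_n-w\|_\infty\to0$. The smoothness hypotheses hold if $E_n(w)=o(n^{-\sigma})$, and also if $d$ is odd and $w\in W^{\sigma,\infty}$.
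\end{theorem}
\begin{proof}
With $F:=w-U_nw$ we have $r_n=F-S_nF$. Lemma~\ref{l:sums}(i) gives $\nn{r_n}\le\|F\|_\infty+Cn^\sigma\|F\|_4\to0$. Moreover $\Gamma_n\le Cn^\sigma E_{n/2}(w)_2\to0$. Apply Propositions~\ref{p:lin} and~\ref{p:small}. The last assertion follows from Fact~\ref{f:app} and, for odd $d$, from the density of trigonometric polynomials in $W^{\sigma,4}$.
\end{proof}

\begin{theorem}[Attainment for most radii]\label{t:most}
Let $w$ be positive with $E_n(w)=o(n^{-\tau}/\log n)$. Then there is a set of integers of density one along which $(P_n)$ is attained and $\|x_n-w\|_\infty\to0$.
\end{theorem}
\begin{proof}
Let $F:=w-U_{N/2}w$, so that $\|F\|_\infty=o(N^{-\tau}/\log N)$. We take means over $N\le n<2N$. Since $r_n=F-S_nF$ and $\tau\ge d/4$, the mean of $\nn{r_n}$ tends to zero by Lemma~\ref{l:sums}(ii).

In the definition of $\Gamma_n$ we may replace $w$ by $F$. By Parseval's identity and the Cauchy--Schwarz inequality, the mean of $\|S_nF-S_{n-L}F\|_2$ is at most $(L/N)^{1/2}\|F\|_2$. So the mean of $\Gamma_n$ tends to zero by \eqref{e:num}.

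By Proposition~\ref{p:lin}, the mean of $\nn{g_n}$ tends to zero as well. Chebyshev's inequality on dyadic blocks shows that $\nn{g_n}\to0$ along a set of density one. Apply Proposition~\ref{p:small}.
\end{proof}

\section{A radial limit problem and nonattainment}\label{s:non}

The substitution $z=ns$ turns $\TT^d$ into $\Omega_n:=\RR^d/2\pi n\ZZ^d$, the norm $\nn\cdot$ into $\|\cdot\|_4+\|\cdot\|_\infty$, and $\cT_n$ into a space that we call $H_n$. Let $H$ consist of the functions in $L^2(\RR^d)$ with spectrum in $|\xi|\le1$. These are real-analytic and vanish at infinity. On $H$ and on every $H_n$ we have $\|p\|_\infty\le C\|p\|_2$.

Two kinds of auxiliary functions are needed. First, for every $\varepsilon>0$ there are radial Schwartz functions $j^\pm$ with
\begin{equation}\label{e:jpm}
\|j-j^\pm\|_\infty\le\varepsilon,\qquad j^-\in H,\qquad j^+\text{ has spectrum in }|\xi|>1 .
\end{equation}
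To get them, use \eqref{e:polar} with probability densities $\beta$ supported just below and just above $1$.

Second, we fix a radial Schwartz function $\theta\in H$ with
\[
\theta>0,\qquad\theta(0)=1,\qquad\Delta\theta(0)<0,\qquad1-\theta(z)\ge\min\{1,|z|^2\}/C .
\]
A multiple of $f^2*f^2$ will do, where $f\ne0$ is a radial Schwartz function with spectrum in $|\xi|\le\frac14$. Indeed, $f^2*f^2$ is positive and has a nonnegative Fourier transform.

Let $\Psi(t):=t-\log(1+t)$ for $t>-1$, and $\Psi(t):=+\infty$ otherwise.

\begin{lemma}\label{l:coer}
Let $Y$ and $m$ be functions on $\RR^d$ (or on $\Omega_n$) with $1/M\le Y\le M$, $m\ge-\frac12$ and $\|m\|_2\le M$. For $p$ in $H$ (or in $H_n$), set
\[
J(p):=\int\big[\Psi(p/Y)+mp/Y\big].
\]
If $J(p)\le0$, then $\|p\|_2\le C$, where $C$ depends only on $M$ and $d$.
\end{lemma}
\begin{proof}
Since $\inf_t[\Psi(t)+bt]=-\Psi(b)$, we have $\frac34\Psi(t)+mt\ge-\frac34\Psi(\frac43m)\ge-Cm^2$. Hence $\int\Psi(p/Y)\le C$. As $\Psi(t)\ge t^2/(2+2|t|)$, it follows that $\|p\|_2^2\le C(1+\|p\|_\infty)\le C(1+\|p\|_2)$.
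\end{proof}

\begin{lemma}\label{l:div}
Let $A\in\RR$, let $V\in H$ be radial, and suppose that $e:=V-Aj$ vanishes at $0$. Then $p:=e/|z|^2$ belongs to $H$, $jp$ is integrable, and $\int jp=0$.
\end{lemma}
\begin{proof}
The function $p$ is smooth because $e$ is radial and analytic. By Fact~\ref{f:bessel}, $p$ and all its derivatives lie in $L^2$. On $|\xi|>1$ we have $-\Delta\widehat p=\widehat e=0$, so there $\widehat p=c_1+c_2|\xi|^{2-d}$. Since $|\xi|^l\widehat p\in L^2$ for all $l$, we get $c_1=c_2=0$. Thus $p\in H$.

Next, $(1+|z|)^{-\sigma}p$ is integrable. Hence $r\mapsto\int j(rz)p(z)\,{\rm d}z$ is continuous for $r>0$. It vanishes for $r>1$ by \eqref{e:polar} and Plancherel's theorem, and therefore also at $r=1$.
\end{proof}

Step~2 of the next proof adapts the classical argument that locates the zeros of orthogonal polynomials \cite[Section~3.3]{Sz}.

\begin{theorem}[Creation of a point mass]\label{t:profile}
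There is $A_0=A_0(d)>0$ with the following property. For every $A>A_0$ there exist a radial $V\in H$ and $c>0$ such that $Q:=1-Aj+V$ is positive off the origin, $Q(0)=0$, $\Delta Q(0)>0$, and
\begin{equation}\label{e:EL}
\int\Big(1+Aj-\frac1Q\Big)p=c\,p(0),\qquad\forall p\in H .
\end{equation}
Here $1+Aj-1/Q=V-R(Q)$ belongs to $L^1+L^2$.
\end{theorem}
\begin{proof}
Let $A>0$.

\emph{Step 1: \eqref{e:EL} has a radial solution $Q$, positive off the origin, with $c\ge0$ and $cQ(0)=0$.}
Use \eqref{e:jpm} with $\varepsilon=1/(4A)$, and set $X:=1+A(j-j^+)$ and $Y:=1-A(j-j^-)$. Then
\[
m:=XY-1=A(j^--j^+)-A^2(j-j^+)(j-j^-)
\]
is in $L^2$, and $m\ge-\frac12$. The functional $J$ of Lemma~\ref{l:coer} is convex and lower semicontinuous, and $J(0)=0$. By that lemma it has a minimizer $p_0$ among the radial elements of $H$. Put $V:=Aj^-+p_0$. Then $Q=Y+p_0$ is positive almost everywhere and tends to $1$ at infinity. For radial $p\in H$ and $t>0$ with $Q+tp\ge Q/2$, minimality gives
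\begin{equation}\label{e:quot}
0\le\int\Big[Xp-\frac1t\log\Big(1+\frac{tp}Q\Big)\Big]
=\int\Big[\Big(X-\frac1Q\Big)p+\frac1t\Psi\Big(\frac{tp}Q\Big)\Big].
\end{equation}
Take $p=\theta$ and let $t\downarrow0$. Monotone convergence yields $\int\theta/Q\le\int X\theta$, so $1/Q$ is locally integrable. A zero of $Q$ at radius $r>0$ would force $Q\le C(|z|-r)^2$ nearby, which is impossible. Thus $Q>0$ off the origin. Since $Q-1\in L^4$, the function $R(Q)$ is integrable on the unit ball and square integrable outside it.

Let $\ell(p)$ be the left side of \eqref{e:EL}. It equals $\int(X-1/Q)p$ because $j^+\perp H$. Suppose that $p$ is radial and that $p(0)>0$ or $Q(0)>0$. Then \eqref{e:quot} holds for small $t$. Its last term is at most $C\min\{|p|/Q,\,tp^2/Q^2\}$, so dominated convergence gives $\ell(p)\ge0$.

If $Q(0)>0$, this means that $\ell$ vanishes on radial functions. In any case, applying it to $\pm(p-p(0)\theta)+\varepsilon\theta$ and letting $\varepsilon\downarrow0$ shows that $\ell(p)=cp(0)$ for radial $p$, with $c:=\ell(\theta)\ge0$. Averaging over rotations extends this to all of $H$.

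\emph{Step 2: $Q(0)<1$.}
We may assume that $Q(0)>0$. Then $c=0$, and the weights $\omega_t:=1-t+t/Q$, $0\le t\le1$, lie between two positive constants. Also $(\omega_t-1)j\in L^2$. By the Riesz representation theorem there is a unique radial $V_t\in H$, depending continuously on $t$, such that $e_t:=V_t-Aj$ satisfies
\[
\int(\omega_te_t+Aj)p=0\quad\text{for all radial }p\in H .
\]
We have $V_0=0$, and $V_1=V$ by \eqref{e:EL}. If $e_t(0)=0$, then Lemma~\ref{l:div} allows the choice $p=e_t/|z|^2$ and gives $\int\omega_te_t^2/|z|^2=0$. This is impossible, since $j\notin L^2$. Hence $e_1(0)=Q(0)-1$ has the sign of $e_0(0)=-A$.

\emph{Step 3: if $c\,\Delta Q(0)=0$, then $A\le A_0(d)$.}
Put $\alpha:=1-Q(0)\in\left]0,1\right]$, and note that $c\alpha=c$. By Lemma~\ref{l:div} we may test \eqref{e:EL} with $p=(Q-1+\alpha\theta)/|z|^2$, and the term $Aj$ drops out. We have $p(0)=(\Delta Q(0)+\alpha\Delta\theta(0))/(2d)$ and
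\[
(1-1/Q)(Q-1+\alpha\theta)=(1-\alpha\theta)R(Q)+\alpha\theta Q-\alpha\theta .
\]
Consequently
\[
\int\frac{(1-\alpha\theta)R(Q)+\alpha\theta Q}{|z|^2}+\frac{c\,|\Delta\theta(0)|}{2d}
=\alpha\int\frac{\theta}{|z|^2}+\frac{c\,\Delta Q(0)}{2d}.
\]
The integral on the right is finite because $d\ge3$. So $c\,\Delta Q(0)=0$ implies
\[
\int\frac{R(Q)}{1+|z|^2}+c\le C,
\]
with $C$ independent of $A$. Now test \eqref{e:EL} with $p=D$. Since $\int VD=V(0)$ and $|D|\le C/(1+|z|^2)$, we get $V(0)=\int R(Q)D+cD(0)\le C$. Thus $A=\alpha+V(0)\le1+C=:A_0$.

For $A>A_0$ it follows that $c>0$ and $\Delta Q(0)\ne0$. Then $Q(0)=0$ is the minimum of $Q$, and so $\Delta Q(0)>0$.
\end{proof}

We now return to the torus. In the next result the density may depend on $n$, and $g_n$ and $(P_n)$ are formed from $w_n$.

\begin{proposition}\label{p:non}
Let $n$ run through a sequence tending to infinity. Let $(w_n)$ be equicontinuous, with $1/M\le w_n\le M$ and $\nn{g_n}\le M$. Suppose that, for a fixed $l\ge0$, there are bounded numbers $A_{n,i}$ and points $s_{n,i}\in\TT^d$ such that
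\[
\Big\|g_n+\sum_{i=0}^lA_{n,i}\,j_n(\cdot-s_{n,i})\Big\|_\infty\longrightarrow0,
\qquad\frac{A_{n,0}}{w_n(s_{n,0})}\longrightarrow A>A_0,
\]
and $n|s_{n,i}-s_{n,0}|\to\infty$ for $1\le i\le l$. Then only finitely many of these problems $(P_n)$ are attained.
\end{proposition}
\begin{proof}
Otherwise we may assume that all are attained, with solutions $1/q_n$ as in Lemma~\ref{l:opt}. After translating and dividing $w_n$ by a constant, $s_{n,0}=0$ and $w_n(0)=1$. We pass to the variable $z=ns$, put $z_i:=ns_{n,i}$, and drop the index $n$ from functions. Then $w\to1$ and $g\to-Aj$ locally uniformly on $\RR^d$.

We first show that $v:=q-\Pi_nu$ is bounded in $L^2(\Omega_n)$. Let $\tilde\jmath^{\,\pm}$ be the periodizations on $\Omega_n$ of the functions in \eqref{e:jpm}. Set
\[
h:=\sum_iA_{n,i}\,\tilde\jmath^{\,+}(\cdot-z_i),\qquad
v_0:=\sum_iA_{n,i}\,u(z_i)^2\,\tilde\jmath^{\,-}(\cdot-z_i),\qquad
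q_0:=\Pi_nu+v_0 .
\]
Then $h\perp H_n$ and $v_0\in H_n$, and both are bounded in $L^2$ and in $L^\infty$. By equicontinuity, $w^2v_0-\sum_iA_{n,i}\tilde\jmath^{\,-}(\cdot-z_i)\to0$ uniformly. So, for a small fixed $\varepsilon$ and large $n$, the functions
\[
X:=1-u(g+h)\qquad\text{and}\qquad wq_0=1+u(g+w^2v_0)
\]
are within $\frac14$ of $1$. Their distances from $1$ in $L^4$ are bounded. Therefore
\[
m:=Xwq_0-1=wv_0-uh+(X-1)(wq_0-1)
\]
is bounded in $L^2$, and $m\ge-\frac12$. Moreover $(1+m)/q_0=w-g-h$ has the same integrals against $H_n$ as $w$, and hence as $1/q$. With $Y=q_0$ in Lemma~\ref{l:coer}, this gives
\[
J(q-q_0)=\int\Big[1-\frac{q_0}q+\log\frac{q_0}q\Big]\le0 .
\]
Thus $q-q_0$ is bounded in $L^2$, and so is $v$.

By Fact~\ref{f:app}(i), every derivative of $v$ and of $q=u+u^2g+v$ is uniformly bounded. Along a subsequence, $v$ converges locally uniformly to some $V_*$, which lies in $H$. Then $q\to Q_*:=1-Aj+V_*\ge0$ locally in $C^2$.

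If $p\in H$ is a Schwartz function, its periodization lies in $H_n$, and so
\begin{equation}\label{e:unfold}
\int_{\RR^d}p/q=\int_{\RR^d}pw .
\end{equation}
Taking translates of $\theta$ for $p$, we see that the integrals of $1/q$ over unit balls are uniformly bounded. Along a further subsequence, ${\rm d}z/q$ converges vaguely to ${\rm d}z/Q_*+\nu$. Here $1/Q_*$ is locally integrable, and $\nu\ge0$ is a finite measure on the compact null set $\{Q_*=0\}$. The uniform bound and the decay of $p$ let us pass to the limit in \eqref{e:unfold}. Also $\int jp=0$, because $\widehat p$ vanishes on the unit sphere. Hence
\begin{equation}\label{e:lim}
\int\Big(1+Aj-\frac1{Q_*}\Big)p=\int p\,{\rm d}\nu .
\end{equation}
The bracket equals $V_*-R(Q_*)\in L^1+L^2$, so \eqref{e:lim} extends by density to all $p\in H$.

Let $Q$ and $c$ be given by Theorem~\ref{t:profile}. Subtract \eqref{e:EL} from \eqref{e:lim}, with $p=Q_*-Q\in H$. This gives
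\[
\int\frac{(Q_*-Q)^2}{QQ_*}=-\int Q\,{\rm d}\nu-c\,Q_*(0)\le0 .
\]
Therefore $Q_*=Q$, and $\nu$ is the mass $c>0$ at the origin.

On the other hand, the Hessian of $Q$ at $0$ is positive definite. So there are a closed ball about $0$ and $\eta>0$ such that, for large $n$, the Hessian of $q$ is at least $2\eta\operatorname{Id}$ on that ball. If $\zeta_n$ minimizes $q$ over the ball, then $q(z)\ge\eta|z-\zeta_n|^2$ there, since $q\ge0$. Thus $\int_{|z|<r}1/q\le Cr^{d-2}$ for small $r$, uniformly in large $n$. It follows that $\nu(\{0\})=0$, a contradiction.
\end{proof}

\section{Examples and applications}\label{s:ex}

The examples are sums of small waves whose partial sums focus at a point, as in the Pinsky phenomenon \cite{Pi}. Fix $B\in C_c^\infty(\left]-2,2\right[)$ with $B=1$ on $[-1,1]$ and $\int t^lB(t)\,{\rm d}t=0$ for $0\le l\le d$; the moments can be adjusted on $\left]1,2\right[$. For real $N,K$ with $1\le K\le N/4$ and for $\beta\in C_c^\infty(\left]-2,2\right[)$, define
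\begin{equation}\label{e:wave}
f^\beta_{N,K}(s):=\frac{c_d}K\sum_{k\ne0}\beta\Big(\frac{|k|-N}K\Big)|k|^{1-d}e^{ik\cdot s},
\qquad f_{N,K}:=f^{B'}_{N,K}.
\end{equation}

\begin{lemma}\label{l:wave}
The following hold.
\begin{enumerate}
\item $|f_{N,K}(s)|\le C(K/N)^\sigma(1+K|s|)^{-d-1}$ on $\TT^d$.
\item Let $n\to\infty$, $K/N\to0$ and $(n-N)/K\to t_0\in[-2,2]$. If $K\to\infty$ or $t_0=0$, then $\nn{S_nf_{N,K}-B(t_0)j_n}\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{e:polar} and Poisson summation, $f^\beta_{N,K}$ is the periodization of
\[
F^\beta(s):=\int\beta(t)\,j\big((N+Kt)s\big)\,{\rm d}t,\qquad s\in\RR^d .
\]
Use Fact~\ref{f:bessel}, integrating by parts $d+1$ times in $t$ when $K|s|\ge1$. This gives
\begin{equation}\label{e:decay}
|F^\beta(s)|\le C_\beta(1+N|s|)^{-\sigma}(1+K|s|)^{-d-1}.
\end{equation}

(i): It suffices to prove the bound for $F^{B'}$ on $\RR^d$. For $K|s|\ge1$ it follows from \eqref{e:decay}. For $K|s|\le1$, recall that $B'$ annihilates polynomials of degree less than $d$. Taylor's formula in $t$ then gives $|F^{B'}(s)|\le C(K|s|)^d(1+N|s|)^{-\sigma}\le C(K/N)^\sigma$.

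(ii): Fix $\beta$. By \eqref{e:decay}, $f^\beta_{N,K}-F^\beta=O(n^{-\sigma})$ on $[-\pi,\pi[^d$. Also $F^\beta(z/n)\to(\int\beta)j(z)$ locally uniformly, with the majorant $C(1+|z|)^{-\sigma}\in L^4$. Since $\sigma>d/4$,
\begin{equation}\label{e:focus}
\nn{f^\beta_{N,K}-({\textstyle\int}\beta)\,j_n}\longrightarrow0 .
\end{equation}
Let $0<\varepsilon<\frac14$. Take $\beta=\eta B'$, where $\eta$ is smooth, $0\le\eta\le1$, $\eta=1$ to the left of $t_0-2\varepsilon$ and $\eta=0$ to the right of $t_0-\varepsilon$. Then $|\int\beta-B(t_0)|\le C\varepsilon$. For large $n$, the difference $S_nf_{N,K}-f^\beta_{N,K}$ has spectrum in $n-3\varepsilon K\le|k|\le n$.

If $t_0=0$, this difference vanishes, because $B'=0$ on $[-1,1]$. If $K\to\infty$, it has $O(\varepsilon Kn^{d-1})$ coefficients of size $O(K^{-1}n^{1-d})$. By \eqref{e:shell}, its norm $\nn\cdot$ is then at most $C\varepsilon$. Combine this with \eqref{e:focus} and let $\varepsilon\downarrow0$.
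\end{proof}

\begin{theorem}[Infinitely many estimates can fail to exist]\label{t:lac}
There is a positive $w$ with $E_n(w)=O(n^{-\sigma})$ such that $(P_n)$ is unattained whenever $n$ is a large power of two.
\end{theorem}
\begin{proof}
Fix $A>A_0$ and set $w^{(l)}:=1+A\sum_{i\ge l}f_{2^i,1}$ for $l\ge4$. By Lemma~\ref{l:wave}(i),
\[
\|w^{(l)}-1\|_\infty\le C2^{-l\sigma}\qquad\text{and}\qquad E_r(w^{(l)})\le C\max\{r,2^l\}^{-\sigma}.
\]
Since $\sigma>\tau$, we have $w^{(l)}\to1$ in $C^\tau$. We claim that $w^{(l)}$ has the required property when $l$ is large.

If not, there are $l\to\infty$ and powers of two $n\ge2^l$ such that $(P_n)$ is attained for $w^{(l)}$. For these densities,
\[
r_n=A\sum_{2^i\ge n}f_{2^i,1}-A\,S_nf_{n,1}.
\]
The sum is uniformly $O(n^{-\sigma})$, so $\nn{r_n+Aj_n}\to0$ by Lemma~\ref{l:wave}(ii). Also $\Gamma_n\le Cn^\sigma E_{n/2}(w^{(l)})\le C$. Proposition~\ref{p:lin} now gives $\nn{g_n+Aj_n}\to0$. This contradicts Proposition~\ref{p:non}.
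\end{proof}

To reach every large radius, we thicken the shells until they overlap, and we give each wave its own focal point.

\begin{theorem}[All late estimates can fail to exist]\label{t:never}
There is a positive $w\in C^\tau$ such that $(P_n)$ is unattained for all sufficiently large $n$.
\end{theorem}
\begin{proof}
Set $K_m:=m^{1/d}$ and $N_m:=mK_m$. Choose points $s_m\in\TT^d$ successively with $|s_m-s_l|\ge m^{-1/d}$ for $l<m$. This is possible because the excluded balls have total volume less than $2^d$. For $m\ge4$ let $f_m:=f_{N_m,K_m}(\cdot-s_m)$.

The points $s_m$ with $M\le m<2M$ are $(2M)^{-1/d}$-separated. So Lemma~\ref{l:wave}(i) gives $\sum_{M\le m<2M}|f_m|\le CM^{-\sigma}$, and hence
\begin{equation}\label{e:tail}
\sum_{m\ge M}|f_m|\le CM^{-\sigma}\quad\text{on }\TT^d .
\end{equation}
Fix $A>2A_0$, and take $m_0$ so large that
\[
w:=1+A\sum_{m\ge m_0}f_m
\]
has values in $[\frac12,2]$.

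For large $n$, let $I_n:=\{m\mid|n-N_m|\le2K_m\}$. The sequences $N_m\pm2K_m$ increase, and $K_m\le N_{m+1}-N_m\le2K_m$. Thus $I_n$ consists of boundedly many consecutive integers, all comparable to $n^{d/(d+1)}$. One of them, say $m(n)$, satisfies $|n-N_{m(n)}|\le K_{m(n)}$. We have $S_nf_m=f_m$ for $m<\min I_n$, and $S_nf_m=0$ for $m>\max I_n$. As $\sigma d/(d+1)=\tau$, \eqref{e:tail} gives $E_n(w)=O(n^{-\tau})$, so that $w\in C^\tau$. It also gives
\begin{equation}\label{e:rem}
\Big\|r_n+A\sum_{m\in I_n}S_nf_m\Big\|_\infty\le Cn^{-\tau}\le Cn^{-d/4}.
\end{equation}

The spectra of the $f_m$ have bounded overlap. By \eqref{e:wave}, $|\widehat w(k)|\le Cn^{1-d-1/(d+1)}$ for $n/2\le|k|\le n$. Therefore
\[
\|S_nw-S_{n-L}w\|_2\le CL^{1/2}n^{-\sigma-1/(d+1)}\qquad(L\le n^{3/4}),
\]
and $\Gamma_n\to0$ by \eqref{e:num}.

Suppose that infinitely many $(P_n)$ are attained. Among these $n$, choose a subsequence along which $I_n$ has constant size, each of the ratios $(n-N_m)/K_m$ with $m\in I_n$ converges, and $w(s_{m(n)})$ converges. We list $m(n)$ first, and call the limits of the ratios $t_0,\dots,t_l$ and the corresponding points $s_{n,0},\dots,s_{n,l}$. By \eqref{e:rem} and Lemma~\ref{l:wave}(ii), $\nn{r_n}$ is bounded and
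\[
\Big\|r_n+\sum_{i=0}^lAB(t_i)\,j_n(\cdot-s_{n,i})\Big\|_\infty\longrightarrow0 .
\]
By Proposition~\ref{p:lin}, both statements hold with $g_n$ in place of $r_n$. Now $B(t_0)=1$ and $A/w\ge A/2>A_0$. For $i\ge1$ we have $n|s_{n,i}-s_{n,0}|\ge n^{d/(d+1)}/C\to\infty$. This contradicts Proposition~\ref{p:non}.
\end{proof}

In the dimension of Watson's integral, the four theorems take the following form.

\begin{corollary}
Let $0<t\le1$, and consider the positive functions $w$ on $\TT^3$ that are H\"older continuous with exponent $t$.
\begin{enumerate}
\item Every such $w$ has Burg estimates for all large $n$ if and only if $t=1$.
\item Every such $w$ has Burg estimates for infinitely many $n$ if and only if $t>\frac34$. In that case the estimates exist and converge uniformly to $w$ along a set of density one.
\end{enumerate}
\end{corollary}
\begin{proof}
Here $\sigma=1$ and $\tau=\frac34$. A function with $E_n(w)=O(1/n)$ is H\"older continuous with every exponent below $1$, by Bernstein's inverse theorem \cite{Nik}. So (i) follows from Theorems~\ref{t:all} and~\ref{t:lac}. A function with H\"older exponent $t$ has $E_n(w)=O(n^{-t})$, by Jackson's theorem. So (ii) follows from Theorems~\ref{t:most} and~\ref{t:never}.
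\end{proof}

\begin{remark}
Theorems~\ref{t:most} and~\ref{t:never} determine the exponent $\tau$, but we have not decided whether the logarithm in Theorem~\ref{t:most} is needed. The proofs use the curvature of the sphere, and they do not give the thresholds for cubes of frequencies. \qede
\end{remark}

\end{document}
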